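# Interaction Tensor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each Shapley–Taylor interaction of a value function in Tensor Train (TT) form can be evaluated efficiently. However, there are about $n^k$ interactions of order $k$, and an explanation reports only the strongest. This study determines when the strongest one can be found without enumeration. We prove a dichotomy for cardinal-probabilistic interaction indices. If the weight tensor has bounded TT rank, as for the Banzhaf index, then inputs of bounded rank admit a fully polynomial approximation scheme, which takes nearly linear time at fixed order. For every other index, including the Shapley–Taylor Interaction Index (STII), even a constant-factor approximation on inputs of rank two requires time $n^{k-o(1)}$ under the Strong Exponential Time Hypothesis. When the order is part of the input, the strongest STII component is NP-hard to approximate within $n^{1-\delta}$. The rank threshold is sharp, since rank one is exactly solvable for every index. Hardness also holds for large interactions: for values in $[-1,1]$ and rank five, it is NP-hard to decide whether some component has magnitude at least $0.09$ or all are smaller than an arbitrarily small constant. The main tool is a universality theorem for the interaction tensors of rank-two games.

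## 1. Introduction

An interaction index assigns a score to each group of input features by averaging a discrete derivative of a value function. The average has exponentially many terms, so most work on these indices asks how to evaluate it.

Hasegawa and Okada [1] ask whether the cost of STII comes from the index or from the representation of the value function. They place fixed-order evaluation in $\mathrm{NC}^2$ for TT inputs and show that it is #P-hard for general tensor networks. They conclude that the representation decides the matter, apart from the $\Omega(n^k)$ work needed to write down all components of order $k$.

That remaining cost is the obstacle to high orders, and an output-size argument does not show that it must be paid. A user wants a few strong interactions rather than the whole list. Moreover, a TT of bounded rank has only $O(n)$ parameters, so its interactions are far from independent. Can the strongest interaction be found directly?

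We show that the answer depends on the index. On the same inputs of TT rank two, a nearly strongest Banzhaf interaction can be found in nearly linear time, while STII requires essentially exhaustive search. Thus the $n^k$ barrier remains when the output is a single set and a large approximation error is allowed.

The cause is the averaging over coalition sizes. It acts as an additional bond, of dimension proportional to $n$, shared by all cores. This bond is harmless for evaluation. We prove that a rank-two game can use it to simulate any weighted sum of polynomially many Boolean product tensors.

## 2. Related Work

STII is due to Sundararajan, Dhamdhere and Agarwal [2]. Its top-order part belongs to the cardinal-probabilistic family of Fujimoto, Kojadinovic and Marichal [3]. So do the Shapley and Banzhaf interaction indices [4] and the top-order part of Faith-Shap [5].

Marzouk, Bassan and Katz [6] proved that marginal SHAP on TTs is in $\mathrm{NC}^2$, and [1] extends their framework to STII. Other evaluation methods use tensor-network surrogates [7], a TT form of the Faith-Shap operator [8], or quadrature for product games [9]. Uribarri and Matakos [10] bound the number of coalition queries needed for exact interactions. SPEX [11] looks for strong interactions under a sparsity assumption. We know of no earlier classification of the search problem for low-rank value functions.

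Finding the largest entry of a given low-rank tensor has been studied algorithmically [12], and the exact problem is NP-hard already at small rank [13]. Such exact hardness cannot separate the indices, because at bounded rank the largest absolute entry can be approximated arbitrarily well.

Several ingredients are borrowed.

- The approximation scheme uses Barvinok's moment method [14], and Proposition 4.5 uses the prefix search of Kushilevitz and Mansour [15].
- The rank-one argument is Popoviciu's refinement identity for divided differences [16].
- Continuants are a known tool for width-two algebraic programs [17].
- The reduction from satisfiability combines Williams's splitting argument [18] with Chebyshev amplification as in [19].
- Theorem 4.4 senses a coin's bias by small rotations, an idea of Aaronson and Drucker [20], and sharpens the result with the standard tribes construction.

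## 3. Preliminaries

### 3.1 Value Functions and Discrete Derivatives

A value function, or game, is a map $F:2^{[n]}\to\mathbb R$. Let $f(x_1,\dots,x_n)$ be the multilinear polynomial that agrees with $F$ on $\{0,1\}^n$. For disjoint $S,T$, put
$$\delta_SF(T)=\sum_{W\subseteq S}(-1)^{|S|-|W|}F(T\cup W).$$
The *diagonal* is the line $x_1=\dots=x_n=t$. The restriction of $\partial_Sf$ to it is
$$P_S(t)=\sum_{T\subseteq[n]\setminus S}t^{|T|}(1-t)^{n-|S|-|T|}\,\delta_SF(T).$$

### 3.2 Interaction Indices

A cardinal-probabilistic index is given by probability measures $\mu_1,\mu_2,\dots$ on $[0,1]$ through
$$I_S(F)=\int_0^1P_S(t)\,d\mu_k(t),\qquad k=|S|. \tag{1}$$
We assume throughout that the moments $m_{k,j}=\int t^j\,d\mu_k$ are rational and computable in time polynomial in $k+j$. The standard indices satisfy this assumption.

| Index | $\mu_k$ |
|---|---|
| Möbius | point mass at $0$ |
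| Banzhaf | point mass at $1/2$ |
| Shapley interaction | uniform |
| STII, top order | density $k(1-t)^{k-1}$ |
| Faith-Shap, top order | $\mathrm{Beta}(k,k)$ |

For STII, (1) gives $\delta_SF(T)$ its usual weight $\frac kn\binom{n-1}{|T|}^{-1}$. The lower-order components of STII are Möbius coefficients.

### 3.3 Tensor Train Representation

A TT of rank at most $r$ is a representation
$$f(x)=G_1(x_1)\cdots G_n(x_n),\qquad G_i(x)=A_i+xB_i,$$
where $A_i,B_i\in\mathbb Q^{r_{i-1}\times r_i}$, $r_0=r_n=1$ and $r_i\le r$. Let $L$ bound the bit length of the entries. Concatenating TTs on disjoint variables represents their product without increasing the rank. Adding TTs on the same ordered variables adds their ranks at each bond.

The polynomial $P_S$ is the same matrix product with $B_i$ at positions $i\in S$ and $A_i+tB_i$ elsewhere. Hence each $I_S$ is computable exactly in polynomial time.

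If a model and a background distribution are TTs of ranks $r_M$ and $r_P$ in the same order, their marginal value function has rank at most $r_Mr_P$ [6]. Conversely, $F$ is the marginal value function of the model $f$ at the input $(1,\dots,1)$ with background concentrated at $(0,\dots,0)$. All results below therefore apply in the setting of [1].

### 3.4 Complexity Assumptions

Write $\alpha(G)$ for the independence number of a graph $G$ with $v$ vertices. We use three published results.

- **(H1)** The Strong Exponential Time Hypothesis (SETH) and the sparsification lemma [21] imply the following. For every $\delta>0$ there is $C$ such that satisfiability of CNF formulas with $v$ variables and at most $Cv$ clauses cannot be decided in time $O(2^{(1-\delta)v})$.
- **(H2)** For every $\delta>0$, it is NP-hard to approximate $\alpha(G)$ within a factor $v^{1-\delta}$ [22].
- **(H3)** For every $\eta>0$, it is NP-hard to distinguish $\alpha(G)\ge(1-1/\sqrt2-\eta)v$ from $\alpha(G)\le\eta v$ [23].

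## 4. Problem Formulation

### 4.1 Objective

Given a TT and an order $k$, let
$$\mathrm{OPT}_k(F)=\max_{|S|=k}|I_S(F)|.$$
A *$\gamma$-approximation* is a set $S$ of size $k$ with $|I_S|\ge\mathrm{OPT}_k/\gamma$. Enumeration finds an optimal set in time $n^k\,\mathrm{poly}(n,r,L)$. Our objective is to determine which indices and ranks allow a substantially faster search.

### 4.2 Universality of the Interaction Tensor

The size of the support of $\mu_k$ governs the rank of the weight tensor of [1]. Fix $S$, and take a cut with $n_1$ and $n_2$ features outside $S$ on its two sides. Up to signs and repeated rows and columns, the unfolding of the weight tensor is the matrix of the pairing $\int gh\,d\mu_k$ between polynomials of degrees at most $n_1$ and $n_2$. Its rank is therefore
$$\min\{|\operatorname{supp}\mu_k|,\ n_1+1,\ n_2+1\}.$$
So the weight tensor has rank bounded in $n$ exactly when $\mu_k$ has finite support. The next theorem shows what unbounded rank can encode.

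Call $\mathcal A:[N]^k\to\mathbb Q$ a *sum of $R$ boxes* if it is given as
$$\mathcal A(i_1,\dots,i_k)=\sum_{j=1}^Rc_j\prod_{b=1}^ka_{b,j}(i_b),\qquad c_j\in\mathbb Q,\quad a_{b,j}(i)\in\{0,1\}.$$

**Theorem 4.1 (Universality at Rank Two).** *Suppose that $\mu_k$ has infinite support. Let $\mathcal A$ be a sum of $R$ boxes, let $\eta>0$ be rational, and let $L_0$ bound the bit lengths of $\eta$ and the $c_j$. There is a TT of rank at most two on*
$$n=kN(2R+2)+2kR$$
*features, with distinguished features $x_{b,i},x'_{b,i}$ for $b\in[k]$ and $i\in[N]$, such that:*

1. *If $S$ consists of one of $x_{b,i_b},x'_{b,i_b}$ for each $b$, then $I_S=\pm\mathcal A(i_1,\dots,i_k)$.*
2. *Every other set of size $k$ has $|I_S|\le\eta$.*
3. *Every set of size less than $k$ has $P_S=0$.*

*Its entries have $\mathrm{poly}(k,R,L_0)$ bits, and it can be constructed in time $N\cdot\mathrm{poly}(k,R,L_0,\log N)$.*

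*Proof sketch.* We multiply $k$ blocks that vanish on the diagonal, so a nonzero derivative of order $k$ selects one feature from each block. Each selection contributes a polynomial in $t$ whose values at $1,\dots,R$ are prescribed. A final factor converts integration against $\mu_k$ into a weighted sum over these points. Appendix A.1 gives the proof.

### 4.3 Computational Complexity and Scalability

#### 4.3.1 Dependence on the Index

The following theorem is the main result.

**Theorem 4.2 (Search Dichotomy).** *Fix a cardinal-probabilistic index and a constant $\delta\in(0,1)$.*

**(a)** *Fix $r$ and $s$. Given a TT of rank at most $r$, a rational $\varepsilon\in(0,1)$, and an order $k$ with $|\operatorname{supp}\mu_k|\le s$, a $(1+\varepsilon)$-approximation can be found deterministically in time*
$$nL\cdot\bigl(k\log(nL)/\varepsilon\bigr)^{O(1)}.$$
*The exponent depends only on $r$, $s$ and the index.*

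**(b)** *Fix $k\ge2$ such that $\mu_k$ has infinite support. Under SETH, no algorithm finds a $2^{(\log_2n)^{1/3}}$-approximation on TTs of rank two in time $n^{k-\delta}L^{O(1)}$.*

**(c)** *If every $\mu_k$ has infinite support and $k$ is part of the input, then finding an $n^{1-\delta}$-approximation on TTs of rank two is NP-hard.*

Parts (a) and (b) classify every index at every fixed order $k\ge2$. Part (a) covers the Möbius and Banzhaf indices. Parts (b) and (c) cover STII, the Shapley interaction index and Faith-Shap.

*Proof sketch.* With finite support, the interaction tensor has bounded rank. Its high moments can then be computed, and they locate a nearly maximal entry. With infinite support, we apply Theorem 4.1 to sums of boxes that encode satisfying assignments or independent sets. Appendices A.2–A.4 give the proofs.

#### 4.3.2 Dependence on the Rank

Rank two cannot be replaced by rank one. A feature with $B_i=0$ has zero interaction in every set containing it, so we may absorb such features into a constant. A rank-one game then has the form $f(x)=c\prod_i(x_i-z_i)$. If fewer than $k$ features remain, then $\mathrm{OPT}_k=0$.

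**Theorem 4.3 (Exact Search at Rank One).** *Number the remaining features so that $z_1\le z_2\le\cdots$, and suppose there are at least $k$ of them. For every index, $\mathrm{OPT}_k$ is attained by $k$ consecutive features. Hence an optimal set can be found in polynomial time, with $k$ part of the input.*

*Proof.* We have $P_S(t)=c\prod_{i\notin S}(t-z_i)$. Let $a=\min S$ and $b=\max S$, and suppose that $a<j<b$ for some $j\notin S$. Write $z_j=\lambda z_a+(1-\lambda)z_b$ with $\lambda\in[0,1]$. Substituting this into the factor $t-z_j$ gives
$$P_S=\lambda P_{(S\setminus\{a\})\cup\{j\}}+(1-\lambda)P_{(S\setminus\{b\})\cup\{j\}}.$$
Both new sets have smaller diameter. By induction, $P_S$ is a convex combination of the polynomials of consecutive sets. By linearity the same holds for $I_S$. It therefore suffices to evaluate at most $n$ sets. ∎

### 4.4 Bounded Value Functions

The games in Theorem 4.1 rely on cancellation, and their interactions may be tiny compared with $\max|F|$. For STII, hardness persists when the strongest interaction is comparable to the range of the game.

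**Theorem 4.4 (Hardness of Detecting a Large Interaction).** *Fix $\delta\in(0,0.09)$. Given an order $k$ and a TT of rank at most five with $|F|\le1$, it is NP-hard to distinguish $\mathrm{OPT}_k\ge0.09$ from $\mathrm{OPT}_k\le\delta$ for STII.*

*Proof sketch.* We assign each vertex of a graph a set of values of $t$. Each edge contributes a block, and differentiating that block suppresses the values assigned to one endpoint. The integral then measures the fraction of surviving vertices, which form an independent set. Appendix A.5 gives the proof.

The order in Theorem 4.4 has to grow, as the next proposition shows.

**Proposition 4.5 (Large Interactions of Small Order).** *Given a TT of any rank $r$ with $|F|\le1$ and a rational $\delta\in(0,1)$, all top-order STII components with $|I_S|\ge\delta$ can be listed in time $(2^k/\delta)^{O(k)}\,\mathrm{poly}(n,r,L)$.*

The proof is in Appendix A.6.

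## 5. Discussion

For evaluation, it is enough that the weight tensor have polynomial rank. For search, Theorem 4.2 shows that the dividing line is bounded rank. In the hard instances all lower-order interactions vanish, so screening at lower orders gives no information.

The hard side cannot be avoided within this family if one insists on efficiency. Suppose that the components of orders $1,\dots,k$ always sum to $F([n])-F(\varnothing)$. For $f=x_1\cdots x_n$ with $n\ge k$, this says
$$\sum_{j=1}^k\binom nj m_{j,n-j}=1.$$
Taking $n=k$ forces $\mu_j$ to be the point mass at $0$ for $j<k$. Then $m_{k,n-k}=\binom nk^{-1}$, and these are the moments of STII. This is a form of the uniqueness theorem of [2].

All lower bounds here are worst-case statements under the stated complexity assumptions. We do not know whether some polynomial approximation factor is achievable for STII at bounded rank and arbitrary order. We also do not know whether the rank in Theorem 4.4 can be lowered to two.

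## 6. Conclusion

A TT representation makes each interaction easy to evaluate, but the index determines whether the strongest one is easy to find. Finitely supported indices admit an approximation scheme at every fixed rank. For all other cardinal-probabilistic indices, search is exactly solvable at rank one and, under SETH, requires time $n^{k-o(1)}$ at rank two.

## Appendix

### A.1 Proof of Theorem 4.1

**Step 1: encoding one Boolean vector.** Fix $b$ and $i$, and write $a_j=a_{b,j}(i)$. Let $\omega(t)=\prod_{j=1}^R(t-j)$, and let $\ell$ be the polynomial of degree less than $R$ with $\ell(j)=a_j$ for $j\in[R]$. Put
$$g=\omega+\frac{\ell}{4R}.$$
For $h\in\{\frac12,\frac32,\dots,R+\frac12\}$, Lagrange's formula gives
$$\left|\frac{\ell(h)}{\omega(h)}\right|=\left|\sum_{j=1}^R\frac{a_j}{(h-j)\,\omega'(j)}\right|\le2R.$$
Thus $g$ has the sign of $\omega$ at these $R+1$ points. The signs alternate, so $g$ has $R$ distinct real roots.

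By Sturm's theorem, the remainder sequence of $(g,g')$ has at least $R+1$ nonzero members. It therefore has one of each degree $R,R-1,\dots,0$. Let $g_R=g,\dots,g_0=1$ be their monic multiples, and put $g_{-1}=0$. Then
$$g_{l+1}=(t-\alpha_l)g_l-\beta_lg_{l-1},\qquad 0\le l<R,$$
with rational $\alpha_l$ and nonzero rational $\beta_l$, where we set $\beta_0=1$. The monic Euclidean algorithm over $\mathbb Q$ runs in polynomial time [24, Chapter 6], so these numbers are computed in time $\mathrm{poly}(R)$.

Define
$$J_l(y)=\begin{pmatrix}y-\alpha_l&-\beta_l\\1&0\end{pmatrix},\qquad U(y_0,\dots,y_{R-1})=J_{R-1}(y_{R-1})\cdots J_0(y_0).$$
Since $\det J_l=\beta_l$ is a nonzero constant, $J_l(y)^{-1}$ is also affine in $y$. Put $\Delta=\prod_l\beta_l$. On the diagonal, the recurrence and the adjugate formula give
$$U_{11}=g,\qquad (U^{-1})_{22}=g/\Delta.$$

Let $E=e_2e_1^{\mathsf T}$, so that $E^2=0$. For an integer $K\ge1$ to be chosen later, put $\kappa=16R^2\Delta K$ and
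$$H_{b,i}=U(y')^{-1}\,(I+\kappa x_{b,i}E)\,(I-\kappa x'_{b,i}E)\,U(y).$$
All variables here are new. This is a product of $2R+2$ matrices of size $2\times2$, each affine in its own variable. On the diagonal it has the following properties.

- It equals the identity matrix.
- The $(2,1)$ entry of its derivative in $x_{b,i}$ is $\kappa(U^{-1})_{22}U_{11}=Kp_{b,i}$, where $p_{b,i}=(4Rg)^2$. For $x'_{b,i}$ it is $-Kp_{b,i}$.
- The $(2,1)$ entry of its derivative in any $y_l$ or $y'_l$ is a polynomial of degree at most $2R$ that does not depend on $K$, because the two middle factors cancel.

Note that $\deg p_{b,i}=2R$ and $p_{b,i}(j)=a_{b,j}(i)$ for $j\in[R]$. Let $\Gamma\ge1$ be an integer bounding the absolute values at $1,\dots,R$ of all polynomials in the third item, over all $b$ and $i$. We may take $\Gamma$ to have $\mathrm{poly}(R)$ bits.

**Step 2: the blocks.** Set
$$f_b=K^{-1}e_2^{\mathsf T}H_{b,1}\cdots H_{b,N}\,e_1.$$
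This TT has rank at most two and vanishes on the diagonal. There, its derivatives in $x_{b,i}$ and $x'_{b,i}$ are $\pm p_{b,i}$. Every other first derivative has degree at most $2R$ and absolute value at most $\Gamma/K$ at $1,\dots,R$.

**Step 3: changing the functional.** Let $d=2kR$. The matrix $(m_{k,u+v})_{0\le u,v\le d}$ is positive definite because $\mu_k$ has infinite support. Solving a rational linear system therefore gives $q(t)=\sum_{l=0}^dq_lt^l$ such that
$$\int q\,h\,d\mu_k=\sum_{j=1}^Rc_jh(j)\qquad\text{whenever }\deg h\le d. \tag{2}$$
This takes time $\mathrm{poly}(k,R,L_0)$. On new variables, define
$$Q(z)=\sum_{l=0}^dq_lz_1\cdots z_l=\begin{pmatrix}q_0&1\end{pmatrix}\left[\prod_{l=1}^d\begin{pmatrix}1&0\\q_lz_l&z_l\end{pmatrix}\right]e_1.$$
It has rank at most two and equals $q$ on the diagonal.

**Step 4: the interactions.** Let $f=f_1\cdots f_k\,Q$. It has rank at most two and the stated number of features. If $S$ contains no feature of some $f_b$, then $P_S=0$. This proves claim 3.

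If $|S|=k$ and $P_S\ne0$, then $S$ has exactly one feature in each $f_b$ and none in $Q$. Let $D_b(t)$ be the corresponding derivative of $f_b$ on the diagonal. By (2),
$$I_S=\sum_{j=1}^Rc_j\prod_{b=1}^kD_b(j).$$
If every selected feature is distinguished, this equals $\pm\mathcal A(i_1,\dots,i_k)$. Otherwise its absolute value is at most $K^{-1}\Gamma^k\sum_j|c_j|$. Choosing
$$K=1+\Bigl\lceil\eta^{-1}\Gamma^k\sum_j|c_j|\Bigr\rceil$$
proves claims 1 and 2. The bounds on time and bit length follow from those given in each step. ∎

### A.2 Proof of Theorem 4.2(a)

Let $\pi$ be the monic polynomial whose simple roots are the support of $\mu_k$. It is the monic polynomial of least degree with $\int\pi^2d\mu_k=0$. It is therefore rational and can be read from the kernel of a moment matrix.

Let $C$ represent multiplication by $t$ on $\mathbb Q[t]/(\pi)$, acting on row vectors in the monomial basis. With $\mathbf m=(m_{k,0},\dots,m_{k,\deg\pi-1})^{\mathsf T}$, every polynomial $h$ satisfies $\int h\,d\mu_k=e_1^{\mathsf T}h(C)\mathbf m$. Hence, for $|S|=k$,
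$$I_S=e_1^{\mathsf T}M_{1,\sigma_1}\cdots M_{n,\sigma_n}\mathbf m,$$
where $\sigma$ is the indicator vector of $S$ and
$$M_{i,0}=A_i\otimes I+B_i\otimes C,\qquad M_{i,1}=B_i\otimes I.$$
These matrices have dimensions at most $rs$. Absorb the boundary vectors into the end matrices, and clear denominators with one common factor at each position. This multiplies all $I_S$ by the same positive number.

Let $D$ be an even integer with $2k\ln n/\varepsilon\le D=O(k\log n/\varepsilon)$. The monomials of degree $D$ in the coordinates of $uM$ are linear combinations of those in $u$. Let $M^{[D]}$ be the matrix of this linear map. Its dimensions are at most $(D+1)^{rs}$, and $(MM')^{[D]}=M^{[D]}M'^{[D]}$. Consequently, $\sum_{|S|=k}I_S^D$ is the coefficient of $w^k$ in
$$\prod_{i=1}^n\Bigl(M_{i,0}^{[D]}+wM_{i,1}^{[D]}\Bigr).$$
To sum only over sets with a prescribed prefix of $\sigma$, keep the appropriate term at each prescribed position. A balanced product tree modulo $w^{k+1}$, with fast integer multiplication, computes such a sum in time $nL\,(kD\log(nL))^{O(1)}$. The number of sets in the sum is a binomial coefficient.

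We choose the elements of $S$ in increasing order. Suppose the earlier elements are fixed and the next is confined to an interval $[u,v)$. The corresponding family is the difference of two prefix families, namely "the next element is at least $u$" and "the next element is at least $v$". We can therefore compute the mean of $I_S^D$ over it.

Bisect the interval and keep a half whose family is nonempty and has the largest mean. The mean never decreases. After $O(k\log n)$ steps, a single set remains, and it satisfies
$$I_S^D\ge\binom nk^{-1}\sum_{|S'|=k}I_{S'}^D\ge n^{-k}\,\mathrm{OPT}_k^D.$$
Finally, $n^{k/D}\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

### A.3 Proof of Theorem 4.2(b)

Fix $C\ge1$. Take a CNF formula with $v$ variables and $m$ clauses, where $v\le m\le Cv$ after repeating clauses if necessary. Split the variables into $k$ nearly equal groups. Index the assignments of each group by $[N]$, where $N=2^{\lceil v/k\rceil}$, allowing repetitions. Let $y(i_1,\dots,i_k)$ be the number of violated clauses.

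Let $D=\lceil m^{0.9}\rceil$, let $T_D$ be the Chebyshev polynomial of degree $D$, and put
$$\varphi(y)=T_D\!\left(1+\frac{1-y}{m}\right),\qquad \mathcal A=\varphi\circ y.$$
For $y\in\{1,\dots,m\}$ we have $|\varphi(y)|\le1$, while
$$\varphi(0)\ge\tfrac12\bigl(1+m^{-1/2}\bigr)^D\ge2^{m^{0.4}-1}.$$

For a set $J$ of clauses, let $a_{b,J}(i)=1$ if assignment $i$ of group $b$ satisfies no literal in any clause of $J$, and let it be $0$ otherwise. Then
$$\binom yj=\sum_{|J|=j}\prod_{b=1}^ka_{b,J}(i_b).$$
Expand $\varphi$ in the basis $\binom y0,\dots,\binom yD$. This writes $\mathcal A$ as a sum of $R\le(m+1)^D=2^{o(v)}$ boxes whose coefficients have $\mathrm{poly}(m)$ bits.

Apply Theorem 4.1 with $\eta=1$. In time $2^{v/k+o(v)}$ it produces a TT of rank two with $n=2^{v/k+o(v)}$ and $L=2^{o(v)}$. For large $v$ we have $\log_2n\le m$, and hence $2^{(\log_2n)^{1/3}}<\varphi(0)$.

If the formula is satisfiable, the assumed algorithm returns a set with $|I_S|>1$. By Theorem 4.1, this set specifies an assignment with $|\mathcal A|>1$, which must satisfy the formula. Checking the returned set therefore decides satisfiability in total time
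$$2^{v/k+o(v)}+2^{(1-\delta/k)v+o(v)}.$$
The saving in the exponent is independent of $C$, which contradicts (H1). ∎

### A.4 Proof of Theorem 4.2(c)

Let $G$ have $v\ge5$ vertices and $k\ge1$ edges. Let $\sigma$ choose one endpoint $\sigma(e)$ of each edge, and let $V_\sigma$ be the set of vertices that are never chosen. This set is independent, and every independent set lies in some $V_\sigma$. Thus
$$\max_\sigma|V_\sigma|=\alpha(G). \tag{3}$$

Fix an integer $l\ge6/\delta$. The tensor
$$\mathcal A(\sigma)=|V_\sigma|^l=\sum_{u_1,\dots,u_l}\ \prod_e\mathbf 1\bigl[\sigma(e)\notin\{u_1,\dots,u_l\}\bigr]$$
is a sum of $R=v^l$ boxes with $N=2$. Theorem 4.1 with $\eta=1$ gives, in polynomial time, a TT of rank two with
$$\mathrm{OPT}_k=\alpha(G)^l,\qquad n\le10kR\le v^{l+3}.$$
Given an $n^{1-\delta}$-approximation $S$, evaluate $I_S$ exactly. This determines $\alpha(G)$ within a factor
$$n^{(1-\delta)/l}\le v^{(1+3/l)(1-\delta)}\le v^{1-\delta/2}.$$
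The claim follows from (H2). ∎

### A.5 Proof of Theorem 4.4

Fix $\eta\le\min\{0.004,\delta/2\}$ with $1/\eta$ an integer. Let $G$ have vertices $0,\dots,v-1$, where $v\ge2$, and $k\ge1$ edges.

**Step 1: suppressing one vertex.** On the circle $\mathbb R/\mathbb Z$, let $C_u$ be the arc of length $1/v$ centered at $u/v$. Call the concentric arc of length $(1-\eta)/v$ its *inner arc*. Put
$$b_u(s)=\cos^2\bigl(\pi(s-u/v)\bigr),\qquad \theta=\cos^2\frac{\pi}{2v}\in[\tfrac12,1).$$
Outside $C_u$ we have $b_u\le\theta$. On the inner arc we have $b_u\ge\theta^{1-\eta}$, by concavity of $\log\cos$.

Let $c=(2k/\eta^2)^{1/\eta}$, and choose a positive integer $a$ with
$$\frac{\eta}{2kc}\le\theta^a\le\frac{\eta}{kc}.$$
Both $a$ and $c$ are polynomially bounded in $v$. Define $p_u=(1-b_u^a)^c$, which takes values in $[0,1]$.

Outside $C_u$,
$$p_u\ge1-c\theta^a\ge1-\eta/k.$$
On the inner arc,
$$c\,b_u^a\ge c\left(\frac{\eta}{2kc}\right)^{1-\eta}\ge\frac{c^\eta\eta}{2k}=\frac1\eta,$$
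so $p_u\le e^{-1/\eta}\le\eta$ there.

Take $\sigma$ and $V_\sigma$ as in A.4. The product $\prod_ep_{\sigma(e)}$ is at least $1-\eta$ on $C_u$ for $u\in V_\sigma$. It is at most $\eta$ on the inner arc of every other vertex. The remaining points have measure at most $\eta$. Hence
$$\left|\int_0^1\prod_ep_{\sigma(e)}(s)\,ds-\frac{|V_\sigma|}{v}\right|\le2\eta.$$

Let $\rho(t)=3k(1-t)^{3k-1}$ and $\Omega=3k/\eta$. If $t$ has density $\rho$, then $s=\Omega t\bmod1$ has density
$$\frac1\Omega\sum_{j=0}^{\Omega-1}\rho\!\left(\frac{s+j}{\Omega}\right).$$
This is a Riemann sum of a decreasing density, so it differs from $1$ by at most $\rho(0)/\Omega=\eta$. Therefore
$$\left|\int_0^1\rho(t)\prod_ep_{\sigma(e)}(\Omega t)\,dt-\frac{|V_\sigma|}{v}\right|\le3\eta. \tag{4}$$

**Step 2: realization by a bounded TT.** For an integer $M$, let $\psi=2\pi\Omega/M$. Choose complex numbers $\zeta,\xi$ of modulus at most one, with rational real and imaginary parts, such that
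$$|\zeta-e^{\mathrm i\psi}|\le M^{-2},\qquad|\xi-e^{-2\pi\mathrm iu/v}|\le M^{-1}.$$
The multilinear polynomial
$$\tilde b_u(y_1,\dots,y_M)=\frac12+\frac12\operatorname{Re}\Bigl(\xi\prod_{j=1}^M(1-y_j+y_j\zeta)\Bigr)$$
maps $[0,1]^M$ into $[0,1]$. It has TT rank at most three, since complex multiplication is represented by real $2\times2$ matrices.

For $t\in[0,1]$, the error of linear interpolation gives $|1-t+te^{\mathrm i\psi}-e^{\mathrm it\psi}|\le\psi^2$. Errors in a product of factors of modulus at most one add at most linearly. So on the diagonal, $\tilde b_u$ differs from $b_u(\Omega t)$ by $O(\Omega^2/M)$.

Using $ac$ copies of $\tilde b_u$ on disjoint variables, set
$$\tilde p_u=\prod_{i=1}^c\Bigl(1-\prod_{j=1}^a\tilde b_u^{(i,j)}\Bigr).$$
This game takes values in $[0,1]$ and has rank at most four. For a polynomially bounded choice of $M$, its restriction $\tilde p_u(t)$ to the diagonal satisfies
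$$|\tilde p_u(t)-p_u(\Omega t)|\le\eta/k\qquad(0\le t\le1). \tag{5}$$

**Step 3: the edge blocks.** For each edge $e=\{u,w\}$, use new variables to define
$$f_e=(x-x')(1-z)(1-z')\,\tilde p_u+(z-z')(1-x)(1-x')\,\tilde p_w.$$
At a Boolean point, the first term can be nonzero only if $z=z'=0$, and then the second term vanishes. Thus $|f_e|\le1$.

Order the variables as $x,x',z,z'$, followed by those of $\tilde p_u$ and then those of $\tilde p_w$. At each bond, one of the two terms has rank one and the other has rank at most four. So $f_e$ has rank at most five. The product $f=\prod_ef_e$ is therefore also bounded by one and has rank at most five.

On the diagonal, $f_e$ vanishes, as do its first derivatives in the variables of $\tilde p_u$ and $\tilde p_w$. Its derivatives in $x,x'$ are $\pm(1-t)^2\tilde p_u(t)$. Those in $z,z'$ are $\pm(1-t)^2\tilde p_w(t)$.

As in A.1, a nonzero interaction of order $k$ selects one feature from each block. Apart from zeros, the absolute STII components are thus exactly the numbers
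$$\int_0^1k(1-t)^{k-1}(1-t)^{2k}\prod_e\tilde p_{\sigma(e)}(t)\,dt=\frac13\int_0^1\rho(t)\prod_e\tilde p_{\sigma(e)}(t)\,dt.$$
By (3), (4) and (5),
$$\left|3\,\mathrm{OPT}_k-\frac{\alpha(G)}{v}\right|\le4\eta.$$
The first case of (H3) gives $\mathrm{OPT}_k\ge(0.29-5\eta)/3\ge0.09$. The second gives $\mathrm{OPT}_k\le5\eta/3\le\delta$. ∎

### A.6 Proof of Proposition 4.5

Let $\tau=\delta/(4k2^k)$ and $\tilde I_S=\int_\tau^{1-\tau}P_S\,d\mu_k$. Since $|P_S|\le2^k$ on $[0,1]$ and $\mu_k$ has density at most $k$, we have $|I_S-\tilde I_S|\le\delta/2$.

Parseval's identity for the $t$-biased product measure gives
$$\sum_S\bigl(t(1-t)\bigr)^{|S|}P_S(t)^2=\mathbb E_t[F^2]\le1.$$
By Cauchy–Schwarz, $\sum_{|S|=k}\tilde I_S^2\le(2/\tau)^k$.

The polynomial $\sum_{|S|=k}P_S(t)P_S(t')$ is the coefficient of $w^k$ in
$$\prod_{i=1}^n\bigl(G_i(t)\otimes G_i(t')+w\,B_i\otimes B_i\bigr).$$
Prescribing a prefix of the indicator vector of $S$ keeps one term at each prescribed position. After integrating in $t$ and $t'$, we obtain in polynomial time the sum of $\tilde I_S^2$ over all completions of that prefix.

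Extend prefixes one position at a time, keeping those whose sum is at least $\delta^2/4$. At most $4\delta^{-2}(2/\tau)^k$ prefixes of each length survive. Every set with $|I_S|\ge\delta$ survives to the end. Evaluating the surviving sets exactly completes the list. ∎

## References

[1] H. Hasegawa and Y. Okada, *Interaction Tensor SHAP*, arXiv preprint, December 2025.

[2] M. Sundararajan, K. Dhamdhere and A. Agarwal, *The Shapley Taylor interaction index*, ICML, 2020.

[3] K. Fujimoto, I. Kojadinovic and J.-L. Marichal, *Axiomatic characterizations of probabilistic and cardinal-probabilistic interaction indices*, Games Econom. Behav. 55 (2006).

[4] M. Grabisch and M. Roubens, *An axiomatic approach to the concept of interaction among players in cooperative games*, Internat. J. Game Theory 28 (1999).

[5] C.-P. Tsai, C.-K. Yeh and P. Ravikumar, *Faith-Shap: The faithful Shapley interaction index*, J. Mach. Learn. Res. 24 (2023).

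[6] R. Marzouk, S. Bassan and G. Katz, *SHAP meets tensor networks: Provably tractable explanations with parallelism*, NeurIPS, 2025.

[7] F. Heidari, C. Li and G. Rabusseau, *Tractable Shapley values and interactions via tensor networks*, AISTATS, 2026.

[8] U. Kim and S. Lee, *TT-FSI: Scalable faithful Shapley interactions via tensor-train*, arXiv:2601.01903.

[9] M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet and S. L. Chau, *QuadraSHAP: ε-exact Shapley values for product games in logarithmic parallel time*, arXiv:2605.05870.

[10] G. Uribarri and A. Matakos, *The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP*, arXiv:2612.00325.

[11] J. S. Kang et al., *SPEX: Scaling feature interaction explanations for LLMs*, ICML, 2025.

[12] A. Chertkov, G. Ryzhakov, G. Novikov and I. Oseledets, *Optimization of functions given in the tensor train format*, arXiv preprint, 2022.

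[13] N. D. Sidiropoulos, P. Karakasis and A. Konar, *Finding the smallest or largest element of a tensor from its low-rank factors*, arXiv preprint, 2022.

[14] A. Barvinok, *Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits*, Found. Comput. Math. 2 (2002).

[15] E. Kushilevitz and Y. Mansour, *Learning decision trees using the Fourier spectrum*, SIAM J. Comput. 22 (1993).

[16] C. de Boor, *Divided differences*, Surv. Approx. Theory 1 (2005).

[17] K. Bringmann, C. Ikenmeyer and J. Zuiddam, *On algebraic branching programs of small width*, J. ACM 65 (2018).

[18] R. Williams, *A new algorithm for optimal 2-constraint satisfaction and its implications*, Theoret. Comput. Sci. 348 (2005).

[19] T. D. Ahle, R. Pagh, I. Razenshteyn and F. Silvestri, *On the complexity of inner product similarity join*, PODS, 2016.

[20] S. Aaronson and A. Drucker, *Advice coins for classical and quantum computation*, ICALP, 2011.

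[21] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. 63 (2001).

[22] D. Zuckerman, *Linear degree extractors and the inapproximability of max clique and chromatic number*, Theory Comput. 3 (2007).

[23] S. Khot, D. Minzer and M. Safra, *On independent sets, 2-to-2 games, and Grassmann graphs*, STOC, 2017; and *Pseudorandom sets in Grassmann graph have near-perfect expansion*, Ann. of Math. 198 (2023).

[24] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.
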